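\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fn}{\mathfrak n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}
\title{Optimal and equivariant estimation in Lie groups: a local classification via associative algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal and equivariant estimation in Lie groups}
\institute{}
\maketitle

\begin{abstract}
We determine the Lie groups in which an estimator can both minimize an expected loss and commute with left and right translations, for laws and translations close to the neutral element. The loss may be any continuous function which vanishes on the diagonal and is positive elsewhere. No regularity is required of the estimator. Such an estimator exists if and only if the Lie algebra is a direct sum of a Lie algebra of compact type and of quotients $A/\RR1$ of unital associative algebras. It exists for planar rigid motions, but not for $SE(3)$ or for the inertial navigation group $SE_2(3)$. In these two groups, for every smooth nondegenerate loss, equivariance already fails at second order in the size of the error.
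\keywords{Filtering \and Lie groups \and Fr\'echet mean \and Bayes estimator \and Equivariance \and Associative algebras}
\end{abstract}

\section{Introduction}
A filter summarizes a conditional law by a single point. In Kalman's theory \cite{Kalman} this point is the expectation, which has two properties at once: it minimizes an expected loss, and it commutes with translations. In a Lie group the second property involves left and right translations. For a rigid body, it means that the estimate depends neither on the world frame nor on the body frame. It also means that noise-free invariant dynamics carry the estimate along with the state, as in the prediction step of the usual geometric filters \cite{BB,Bo,VG}.

Arnaudon, B\'en\'efice and Giremus \cite{ABG} propose a filter with both properties. They propagate the exponential barycenter, which is equivariant, and interpret it as a Fr\'echet mean, that is, as an estimator with minimal variance. The two notions agree for a bi-invariant metric, as on the group $SO(3)$ of their simulations. However, such a metric exists only on products of compact and abelian groups \cite{Milnor}, which excludes rigid motions. One is led to ask whether another loss, or another estimator, could restore both properties.

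The closest earlier works keep the barycenter and look for a cost. Miolane and Pennec \cite{MP} use bi-invariant pseudo-metrics. Diatta, Manga and Sy \cite{DMS} realize it as a Riemannian mean in $2$-step nilpotent groups. Khan, Ye and Chirikjian \cite{KYC} give conditions under which it minimizes a least-squares cost, and Navas \cite{Navas} studies barycenters of connections as M-estimators.

Here both the estimator and the continuous loss are arbitrary, and we answer the question, locally, for all Lie groups. The Lie algebras that occur are built from two kinds of factors: those which carry a bi-invariant Fr\'echet mean, and those in which one can average in an associative algebra and then rescale. For an indecomposable Lie algebra which is not of compact type, the estimator itself must be such an average. Three-dimensional pose and navigation groups are excluded, whatever the loss.

Rescaled averages are familiar from quaternion and dual quaternion blending \cite{Kavan}, and the loss we use for them is a form of the spherical score \cite{GR}. The corresponding Lie algebras appear in the theory of projectively flat bi-invariant connections \cite{NP}. The new part is the converse, whose first step adapts Osband's principle from the theory of elicitation \cite{FZ,Osband}.

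Section~\ref{S2} fixes the definitions. Section~\ref{S3} states the classification and applies it to navigation groups. Section~\ref{S4} proves it, Section~\ref{S5} works out examples, and Section~\ref{S6} concludes.

\section{Prerequisites: losses, estimators and algebras}\label{S2}
Throughout, $G$ is a Lie group of dimension $d$, $\fg$ is its Lie algebra and $e$ its neutral element. We write $a\mu b$ for the image of a measure $\mu$ under $x\mapsto axb$.

\begin{definition}
A \emph{loss} is a continuous function $L$ on $U\times U$, where $U$ is a compact neighborhood of $e$, such that $L(x,x)=0$ and $L(y,x)>0$ for $y\ne x$. The \emph{risk} of a finite signed measure $\mu$ on $U$ is
\[
R_\mu(y)=\int L(y,x)\,\mu(dx),\qquad y\in U.
\]
\end{definition}

\begin{definition}
An \emph{estimator} assigns a nonempty set $T(\mu)\subset G$, usually a single point, to every law $\mu$ supported near $e$. It is \emph{optimal} if there is a loss such that all points of $T(\mu)$ minimize $R_\mu$. It is \emph{equivariant} if
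\[
T(a\mu b)=a\,T(\mu)\,b .
\]
Both conditions are required only when $a$, $b$ and the support of $\mu$ lie in some fixed neighborhood of $e$.
\end{definition}

The loss need not be invariant, symmetric or differentiable, so medians and robust estimators are included. If $y$ stays outside a given neighborhood of $e$ and $x$ is close enough to $e$, then $L(y,x)>L(e,x)$. Hence the minimizers of $R_\mu$ tend to $e$ with the support of $\mu$. We may therefore shrink $U$ freely, and the existence of an optimal equivariant estimator depends only on $\fg$.

The link with prediction is given by the Stratonovich equation
\begin{equation}\label{sde}
\circ dX_t=uX_t\,dt+X_t\Big(w\,dt+\sum_{i=1}^m\sigma_i\circ dB^i_t\Big),\qquad u,w,\sigma_i\in\fg,
\end{equation}
where the $B^i$ are independent Brownian motions, independent of $X_0$. This is the model of \cite{ABG} with drift $\Ad_{x^{-1}}u+w$. Without noise, $X_t=\exp(tu)X_0\exp(tw)$. Equivariance says precisely that the estimate then follows the same flow.

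The exponential barycenter of $\mu$ is the point $y$ near $e$ with $\int\log(y^{-1}x)\mu(dx)=0$ \cite{EM}. It is equivariant in every group \cite{PA}. We say that $\fg$ is of \emph{compact type} if it has a scalar product for which every $\ad_u$ is skew-symmetric. The following is classical.

\begin{proposition}\label{P1}
If $G$ is connected and $\fg$ is of compact type, then $G$ has a bi-invariant Riemannian distance $\rho$ \cite{Milnor}. The Fr\'echet mean, which is optimal for $L=\rho^2$, is then equivariant.
\end{proposition}

By an \emph{algebra} we mean a finite-dimensional real associative algebra $A$ with unit $1$. The commutator makes $A/\RR1$ a Lie algebra. Let $\det x$ be the determinant of left multiplication by $x$, and let $\tr x$ be its trace divided by $\dim A$. Let $A_0^\times$ be the identity component of the group of units. The map
\[
\pi(x)=(\det x)^{-1/\dim A}\,x
\]
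is a homomorphism from $A_0^\times$ onto $G_A=\{x\in A_0^\times:\det x=1\}$. The Lie algebra of $G_A$ is $\ker\tr\simeq A/\RR1$.

We use the standard structure theory of algebras \cite{Pierce}, and in particular two facts. If $J$ is the radical of $A$, then $A=B\oplus J$ for a semisimple subalgebra $B\ni1$. If $B\ni1$ is a central simple subalgebra of $A$, then $A=B\otimes B'$, where $B'$ is the centralizer of $B$.

\section{Classifying the groups with an optimal equivariant estimator}\label{S3}
We begin with an elementary construction, which needs no invariant metric.

\begin{theorem}\label{T1}
Endow an algebra $A$ with any Euclidean structure, and set
\[
L(y,x)=\|x\|-\langle x,y\rangle/\|y\|,\qquad x,y\in G_A .
\]
If $X$ is an integrable random variable in $G_A$ with $\EE[X]\in A_0^\times$, then $T(X)=\pi(\EE[X])$ is the unique minimizer of $\EE[L(\cdot,X)]$ in $G_A$, and $T(aXb)=aT(X)b$ for all $a,b\in G_A$. If $X_0$ satisfies these assumptions, so does the solution of \eqref{sde} for all $t\ge0$, and
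\[
T(X_t)=\exp(tu)\,T(X_0)\exp\Big(tw+\frac t2\sum_{i=1}^m\big(\sigma_i^2-\tr(\sigma_i^2)1\big)\Big).
\]
\end{theorem}

\begin{proof}
Each ray of $A_0^\times$ meets $G_A$ exactly once. The Cauchy--Schwarz inequality then shows that $L$ is positive off the diagonal, and that the risk $\EE\|X\|-\langle\EE[X],y\rangle/\|y\|$ is minimal exactly on the ray of $\EE[X]$. Equivariance holds because $\pi$ is a homomorphism. Finally, the It\^o form of \eqref{sde} is linear in $A$ and gives
\[
\EE[X_t]=\exp(tu)\,\EE[X_0]\exp\Big(tw+\frac t2\sum_i\sigma_i^2\Big).
\]
Apply $\pi$, noting that $\pi(\exp z)=\exp(z-\tr(z)1)$.\qed
\end{proof}

Our main result is that Proposition~\ref{P1} and Theorem~\ref{T1} account for all the groups.

\begin{theorem}\label{T2}
\begin{enumerate}
\item[(i)] A Lie group $G$ admits an optimal equivariant estimator if and only if
\begin{equation}\label{star}
\fg\simeq\mathfrak k\oplus A_1/\RR1\oplus\dots\oplus A_r/\RR1
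\end{equation}
as Lie algebras, where $\mathfrak k$ is of compact type (possibly zero), $r\ge0$, and the $A_i$ are algebras.
\item[(ii)] Assume that $\fg$ is neither of compact type nor a direct sum of two nonzero ideals, and let $T$ be optimal and equivariant. Then there are an algebra $A$ of dimension $d+1$ and a local homomorphism $\iota:G\to A_0^\times$, with $A=\RR1\oplus\iota_*\fg$, such that the following holds. For every law $\mu$ supported near $e$, $T(\mu)$ is the unique point $y$ near $e$ satisfying
\begin{equation}\label{avg}
\int\iota(x)\,\mu(dx)\in\RR\,\iota(y).
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~\ref{T2} is proved in Section~\ref{S4}. For perfect Lie algebras the list is short.

\begin{corollary}\label{C1}
If $[\fg,\fg]=\fg$, an optimal equivariant estimator exists if and only if $\fg$ is semisimple and each simple factor is compact, $\mathfrak{sl}_n(\RR)$ or $\mathfrak{sl}_n(\HH)$. In particular there is none in $SE(n)$ for $n\ge3$, nor in the Lorentz group $SO(3,1)$.
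\end{corollary}

\begin{proof}
These Lie algebras have the form \eqref{star}, with $A_i=M_n(\RR)$ or $M_n(\HH)$. Conversely, all summands of \eqref{star} are perfect, so $\mathfrak k$ is semisimple. If $A/\RR1$ is perfect, the traces of $A$ (the linear forms vanishing on commutators) form a line. So $A/J$ is central simple, and $A=B\otimes B'$ with $B\simeq A/J$ and $B'=\RR1\oplus J'$, where $J'$ is a nilpotent ideal. If $J'\neq0$, some nonzero linear form on $B'$ vanishes on $1$ and on $J'^2$. Its tensor product with the trace of $B$ is a second trace of $A$, which is impossible. Thus $A=B$ is $M_n(\RR)$ or $M_n(\HH)$.

Finally, $\mathfrak{se}(n)$ is perfect and not semisimple for $n\ge3$. The simple Lie algebra $\mathfrak{so}(3,1)$ is noncompact, and its dimension $6$ is not a square minus one.\qed
\end{proof}

The last theorem concerns $SE_k(3)=SO(3)\ltimes(\RR^3)^k$. It is the group of poses for $k=1$, and the group of attitude, velocity and position used in inertial navigation for $k=2$ \cite{BB}. Part (ii) shows that the obstruction appears at the order of the covariance, which is the order retained in \cite{ABG}.

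\begin{theorem}\label{T3}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] $SE_k(3)\times\RR^j$ admits an optimal equivariant estimator if and only if $j\ge k$.
\item[(ii)] Let $L$ be a smooth loss on $SE_k(3)$ such that $L(\cdot,e)$ has a positive definite Hessian at $e$. Let $T$ be optimal for $L$, and let $\rho$ be a Riemannian distance. Then there are $a,b,y$ arbitrarily close to $e$, $u\in\fg$ and $c>0$ such that $\mu_\eps=\frac12(\delta_{y\exp(\eps u)}+\delta_{y\exp(-\eps u)})$ satisfies
\[
\rho\big(T(a\mu_\eps b),\,aT(\mu_\eps)b\big)\ge c\,\eps^2\qquad\text{for all small }\eps .
\]
\end{enumerate}
\end{theorem}

The exponential barycenters of $\mu_\eps$ and $a\mu_\eps b$ are $y$ and $ayb$. At least one of them therefore misses the optimal estimate by a term of order $\eps^2$.

\begin{proof}
(i) Let $A=\HH\otimes(\RR1\oplus\RR\eta_1\oplus\dots\oplus\RR\eta_k)$, with all products $\eta_l\eta_{l'}$ equal to zero. Then $A/\RR1\simeq\mathfrak{se}_k(3)\oplus\RR^k$, which settles the case $j\ge k$.

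Conversely, assume \eqref{star}. One summand contains a Levi subalgebra $\mathfrak{so}(3)$, hence the ideal $\mathfrak{se}_k(3)$ that it generates. This summand is not of compact type, so it is $A/\RR1\simeq\mathfrak{se}_k(3)\oplus\RR^i$ with $i\le j$. The semisimple part of $A$ then has a factor $\HH$, with unit $f$. Under commutators with $\mathrm{Im}\,\HH$, the space $A$ splits into $k+1$ irreducible modules of dimension $3$ and $i+1$ trivial ones. The spaces $fA(1-f)$ and $(1-f)Af$ are sums of irreducible modules of dimension $4$, so they vanish. The action on $(1-f)A(1-f)$ is trivial, and $fAf=\HH\otimes B'$ has as many trivial summands as summands of dimension $3$. Hence $i\ge k$.

(ii) Identify tangent spaces with $\fg$ by left translations. The Hessians $h_y$ of $L(\cdot,y)$ at $y$ form a Riemannian metric near $e$. Define $V$ by $d_yL(y,x)=-h_y(V(y,x),\cdot)$. Since $d_yL$ vanishes on the diagonal,
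\[
V(y,y\exp u)=u+Q_y(u)+O(|u|^3)
\]
with $Q_y$ quadratic. By the implicit function theorem, $T(\mu_\eps)$ is a smooth even function of $\eps$. The equation $\int V(T(\mu_\eps),x)\mu_\eps(dx)=0$ then gives
\[
T(\mu_\eps)=y\exp\big(\eps^2Q_y(u)+O(\eps^3)\big).
\]
Suppose the conclusion fails. Then $Q_{ayb}(\Ad_b^{-1}u)=\Ad_b^{-1}Q_y(u)$ for all $a,b,y$ near $e$. So $Q$ is independent of $y$ and commutes with $\Ad$, and in particular $[u,Q(u)]=0$.

Write $u=(\omega,v_1,\dots,v_k)\in(\RR^3)^{k+1}$, where $\omega$ is the rotational part. For $\omega\ne0$, the relation $[u,Q(u)]=0$ means that
\[
Q(u)=\alpha(u)\,u+\big(0,\gamma_1(u)\omega,\dots,\gamma_k(u)\omega\big).
\]
Since $\alpha(u)\omega$ is a quadratic polynomial, $\alpha$ is a linear form, and then so are the $\gamma_l$. These forms are $\Ad$-invariant and $\fg$ is perfect. Hence $Q=0$.

Let $\nabla$ be the torsion-free connection with $\nabla_vw=\frac12[v,w]$ on left-invariant fields. Fix $x$ and put $u=\log(y^{-1}x)$. As $V=u+O(|u|^3)$, the Campbell--Hausdorff formula gives $\nabla_vV=-v+O(|u|^2)$. The form $h(V,\cdot)$ is closed, so
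\[
(\nabla_vh)(V,w)+h(\nabla_vV,w)
\]
is symmetric in $v,w$. Its term of order one in $u$ shows that $\nabla h$ is totally symmetric. The curvature of $\nabla$ is $-\frac14[[u,v],w]$. Taking the cyclic sum of the Ricci identity for $h$, we obtain
\[
h([[u,v],\xi],w)+h([[v,w],\xi],u)+h([[w,u],\xi],v)=0
\]
for all $u,v,w,\xi\in\fg$. Take $v,w$ in the abelian ideal $\mathfrak t$ of translations. The identity then says that $\ad_\xi\ad_u$ is $h$-symmetric on $\mathfrak t$. Hence so is $\ad_{[\xi,u]}$. But $[\xi,u]$ can be a nonzero infinitesimal rotation, which has nonreal eigenvalues on $\mathfrak t$. This is a contradiction.\qed
\end{proof}

\section{Proof of Theorem~\ref{T2}}\label{S4}
If \eqref{star} holds, $G$ is locally a product of groups covered by Proposition~\ref{P1} and Theorem~\ref{T1}. It suffices to estimate each marginal and to add the losses.

For the converse, we first show that the differentials of the risks transform linearly under translations. Their Hessians then generate an algebra of operators on $\fg$, whose structure determines that of $\fg$.

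All group elements and supports below lie in a neighborhood of $e$, which is shrunk finitely many times. Tangent spaces are identified with $\fg$ by left translations. A \emph{test measure} is a signed measure with a smooth, compactly supported density. We set $L^{a,b}(y,x)=L(ayb,axb)$. The risks of this loss are
\[
R^{a,b}_\mu(y)=R_{a\mu b}(ayb).
\]

\subsubsection*{Step 1: a linear relation between risks.}
Call a loss \emph{tame} if $(y,z)\mapsto L(y,yz)$ has derivatives of all orders in $y$, jointly continuous near $(e,e)$. The losses $L^{a,b}$ are then tame as well. For a test measure $q$, identified with its density for a left Haar measure, we have $R_q(y)=\int L(y,yz)q(yz)\,dz$. So $R_q^{a,b}(y)$ is smooth in $(a,b,y)$.

\begin{lemma}\label{L1}
Let $L$ be tame and let $W$ be a small open neighborhood of $e$. There are a nonnegative test measure $p$ in $W$ and a point $y_0\in\{p>0\}$ such that:
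\begin{enumerate}
\item[(a)] $y_0$ is the unique minimizer of $R_p$, and the Hessian there is positive definite;
\item[(b)] the covectors $dR_q(y_0)$, for test measures $q$ in $\{p>0\}$, span $\fg^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in W$, let $E_y$ be the span of the $dR_q(y)$ over all test measures in $W$. Choose $y_1\in W$ where $\dim E_y$ is maximal. Near $y_1$ the $E_y$ form a smooth bundle. If $E_{y_1}\ne\fg^*$, some vector field which is nonzero at $y_1$ annihilates all the $R_q$ near $y_1$. Letting $q\to\delta_{y_1}$, we find that $L(\cdot,y_1)$ is constant on the integral curve through $y_1$, which is impossible.

Thus there are $q_1,\dots,q_d$ such that $(R_{q_1},\dots,R_{q_d})$ is a chart around a compact neighborhood $K\subset W$ of $y_1$. Take a test probability $p'$ in $W$ whose density is positive on $K$ and on the supports of the $q_i$. Take it so close to $\delta_{y_1}$ that all minimizers of $R_{p'}$ lie in the interior of $K$. For small $c\in\RR^d$, the measure $p=p'+\sum c_iq_i$ is nonnegative and keeps these properties.

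In the chart, $R_p$ is $R_{p'}$ plus the linear form $c$. By Sard's theorem, its critical points in $K$ are nondegenerate for almost every $c$. Moreover, the coordinates of any minimizer form a supergradient of the concave function $c\mapsto\min R_p$. This function is differentiable almost everywhere, so the minimizer is unique for almost every small $c$.\qed
\end{proof}

Call a tame loss \emph{balanced} if there is a smooth map $N$ with values in $GL(\fg)$, with $N(e,e)=\Id$, such that
\begin{equation}\label{bal}
dR_q^{a,b}(e)=dR_q(e)\circ N(a,b)
\end{equation}
for all $a,b$ and all test measures $q$ in some neighborhood of $e$.

\begin{lemma}\label{L2}
An optimal equivariant estimator is optimal for a balanced loss.
\end{lemma}

\begin{proof}
Let $T$ be equivariant and optimal for $L$. Then $T$ is optimal for every $L^{a,b}$, on neighborhoods which do not depend on $a,b$ near $e$. It is therefore optimal for $\int L^{a,e}\chi(a)\,da$, where $\chi$ is a smooth probability density concentrated near $e$ and $da$ is a right Haar measure. This loss is tame, since its value at $(y,yz)$ is $\int L(a,az)\chi(ay^{-1})\,da$. So we may assume that $L$ is tame.

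Apply Lemma~\ref{L1} with $W$ small. Replacing $L$ by $L^{y_0,e}$ and $p$ by $y_0^{-1}p$, we may assume that $y_0=e$. Let $q$ be a test measure in $\{p>0\}$ with $dR_q(e)=0$. For small $|s|$, the measure $p+sq$ is nonnegative, and by (a) its risk still has $e$ as unique minimizer. The value of $T$ at the normalization of $p+sq$ is thus $e$. Hence $e$ also minimizes $R^{a,b}_{p+sq}$ for these $s$, which gives $dR_q^{a,b}(e)=0$.

The linear map $q\mapsto dR^{a,b}_q(e)$ therefore factors through $q\mapsto dR_q(e)$, which is onto by (b). This defines $N$. It is smooth because it can be computed from $d$ fixed test measures, and it is invertible near $(e,e)$ because $N(e,e)=\Id$.\qed
\end{proof}

We now prove, by induction on $d$, that the existence of a balanced loss $L$ implies \eqref{star}. This is clear for $d\le1$, so let $d\ge2$.

\subsubsection*{Step 2: the algebra of Hessians.}
Since $R_q^{a,b}(yz)=R^{ay,b}_{y^{-1}q}(z)$, relation \eqref{bal} gives
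\begin{equation}\label{move}
dR_q^{a,b}(y)=dR_{y^{-1}q}(e)\circ N(ay,b)=dR_q(y)\circ N(y,e)^{-1}N(ay,b).
\end{equation}
Call $q$ \emph{centered} if $dR_q(e)=0$, and in that case let $H_q$ be the Hessian of $R_q$ at $e$. Differentiating \eqref{move} at $y=e$, we get for centered $q$
\begin{equation}\label{hess}
\Hess_eR_q^{a,b}(u,v)=H_q(u,N(a,b)v).
\end{equation}
In particular the right-hand side is symmetric in $u,v$.

The forms $H_q$, for centered test measures in a neighborhood $W$ of $e$, make up a finite-dimensional space which decreases with $W$. It is equal to a fixed space $\cH$ for all small $W$.

The space $\cH$ contains a positive definite form. To see this, apply Lemma~\ref{L1} in a very small connected neighborhood $W'$, and put $q=y_0^{-1}p$. Then $R_q^{y_0,e}$ has a nondegenerate minimum at $e$. So $q$ is centered, and $H_q(\cdot,N(y,e)\cdot)$ is positive definite for $y=y_0$. This form is symmetric and nondegenerate for all $y\in W'$, so it is also positive definite for $y=e$. Likewise, (b) and \eqref{move} show that the covectors $dR_q(y)$, as $q$ varies, span $\fg^*$ for $y=e$, hence for $y$ near $e$.

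Choose a positive definite element of $\cH$ as scalar product $\langle\cdot,\cdot\rangle$, and write $H_q=\langle S_q\cdot,\cdot\rangle$. The $S_q$ form a space $\cS$ of symmetric operators which contains $\Id$. Let $\cA\subset\End(\fg)$ be the algebra generated by $\cS$, and let $\cC$ be its commutant. Both are stable under adjoints. So they are semisimple, each is the commutant of the other, and they have the same center. Another choice $\langle S_0\cdot,\cdot\rangle\in\cH$ of scalar product replaces $\cS$ by $S_0^{-1}\cS$, and changes neither $\cA$ nor $\cC$. Put $N_g=N(g,g^{-1})$.

\begin{lemma}\label{L3}
The operators $N(a,b)$ are symmetric and belong to $\cC$. Moreover, $\Ad_g\cA\Ad_g^{-1}=\cA$ for $g$ near $e$.
\end{lemma}

\begin{proof}
By \eqref{hess}, $SN(a,b)$ is symmetric for all $S\in\cS$. Taking $S=\Id$ shows that $N(a,b)$ is symmetric, and it then commutes with every $S$.

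Let $q$ be centered and put $q'=gqg^{-1}$. As $R_{q'}(gyg^{-1})=R_q^{g,g^{-1}}(y)$, the measure $q'$ is centered, and \eqref{hess} gives $\Ad_g^*S_{q'}\Ad_g=N_gS_q$. Use this also for a measure $q_0$ with $S_{q_0}=\Id$. We obtain $\Ad_gS_q\Ad_g^{-1}=S_{q_0'}^{-1}S_{q'}\in\cA$.\qed
\end{proof}

There are three cases: $\cC$ is not simple, $\cC$ is a field, or $\cC$ is simple and noncommutative.

\subsubsection*{Step 3: if $\cC$ is not simple, the problem splits.}
Let $P\ne0,\Id$ be an idempotent of the common center of $\cA$ and $\cC$. There are finitely many such idempotents, so Lemma~\ref{L3} and continuity show that $P$ commutes with $\Ad_g$. Hence $\fg=\fg_1\oplus\fg_2$, where $\fg_1=\mathrm{Im}\,P$ and $\fg_2=\ker P$ are nonzero ideals. Locally $G=G_1\times G_2$. Each $N(a,b)$ preserves $\fg_1$ and $\fg_2$.

The restriction of $L$ to $G_1\times G_1$ is a tame loss. Let $q_1$ be a test measure on $G_1$, and let $a,b\in G_1$. Apply \eqref{bal} to $q_1\otimes q_2$ and to vectors of $\fg_1$, and let the test probability $q_2$ tend to $\delta_e$. By tameness, the derivative in $y\in G_1$ of
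\[
\int_{G_1}L^{a,b}(y,yz_1x_2)\,q_1(yz_1)\,dz_1
\]
is continuous in $x_2\in G_2$. So \eqref{bal} passes to the limit, and the restricted loss is balanced. The same holds for $G_2$. The induction hypothesis gives \eqref{star}.

\subsubsection*{Step 4: if $\cC$ is a field, $\fg$ is of compact type.}
A symmetric operator has a real eigenvalue, so if it belongs to a field of operators containing $\RR\Id$, it is scalar. Thus $N(a,b)$ is scalar, and \eqref{move} reads $dR_q^{a,b}=c\,dR_q$, with a smooth function $c$ independent of $q$. Taking exterior derivatives gives $dc\wedge dR_q=0$. The $dR_q$ span $\fg^*$ and $d\ge2$, so $c$ is constant.

Let $q\to\delta_x$. Then $L^{a,b}(\cdot,x)-cL(\cdot,x)$ is constant, and it vanishes at $x$. So $L^{a,b}=cL$ on a neighborhood which does not depend on $a,b$. In particular, $f=L(e,\cdot)$ satisfies $f(gxg^{-1})=c_gf(x)$. Taking $x=g$ gives $c_g=1$.

Fix a small $r>0$, and let $\kappa>0$ be the minimum of $f(\exp u)$ on the sphere $|u|=r$. The set $\{u:|u|<r,\ f(\exp u)<\kappa\}$ is a bounded neighborhood of $0$. No flow $\exp(t\ad_v)$ can leave it, since $f\circ\exp$ is constant along the flow inside the ball. These flows therefore generate a relatively compact subgroup of $GL(\fg)$, which preserves a scalar product.

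\subsubsection*{Step 5: in the remaining case, the loss is smooth and nondegenerate in $y$.}
From now on $\cC$ is simple and noncommutative. Its nonzero modules are faithful, so they have dimension at least $2$. We shall use the following classical observation twice.

\begin{lemma}\label{L4}
Let $E,E'$ be modules over a simple noncommutative algebra $\mathcal D$. A map $\beta:E\times E\to E'$ which is $\mathcal D$-linear in each variable is zero.
\end{lemma}

\begin{proof}
For $B,B'\in\mathcal D$ we have $BB'\beta(u,v)=\beta(Bu,B'v)=B'B\beta(u,v)$. The values of $\beta$ thus span a submodule on which $\mathcal D$ acts commutatively. It is not faithful, so it is zero.\qed
\end{proof}

The formula $\grad R_q(e)=\int\Phi\,dq$ defines a $\fg$-valued distribution $\Phi$ near $e$. By \eqref{move},
\begin{equation}\label{gradient}
\grad R_q(y)=N(y,e)\int\Phi(y^{-1}x)\,q(dx).
\end{equation}
Let $\partial_u$ be the right-invariant vector field equal to $u$ at $e$, and let $D\Phi$ be the $\End(\fg)$-valued distribution $u\mapsto\partial_u\Phi$. If $\int\Phi\,dq=0$, differentiating \eqref{gradient} gives $\int D\Phi\,dq=-S_q\in\cS$. So, modulo $\cS$, the map $q\mapsto\int D\Phi\,dq$ factors through $\int\Phi\,dq$. Hence there is a linear map $\Lambda:\fg\to\End(\fg)$ such that
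\begin{equation}\label{pde}
D\Phi-\Lambda(\Phi)\quad\text{takes its values in }\cS .
\end{equation}

Let $\Pi$ be the orthogonal projection of $\End(\fg)$ onto $\cS^\perp$. Then \eqref{pde} is a first-order linear system $\mathcal P\Phi=0$ with analytic coefficients, whose principal symbol at a covector $\xi\neq0$ is $v\mapsto\Pi(v\otimes\xi)$. The image of an element of $\cS$ is a $\cC$-module, so $\cS$ contains no operator of rank one. The symbol is therefore injective, and $\mathcal P^*\mathcal P$ is a square elliptic system. Distributional solutions of a homogeneous linear elliptic system with analytic coefficients are smooth, and then analytic \cite{MN}. Thus $\Phi$ is analytic.

Letting $q\to\delta_x$, we see that $L(\cdot,x)$ is smooth and that \eqref{gradient} holds for all measures supported near $e$. Since $L(\cdot,e)$ is minimal at $e$, we have $\Phi(e)=0$. The Hessian of $L(\cdot,e)$ at $e$ is $S_e=-D\Phi(e)$. It is nonnegative, and it belongs to $\cS$ by \eqref{pde}. Relation \eqref{bal} for $(g,g^{-1})$, and its derivative at $x=e$, read
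\begin{equation}\label{conj}
\Ad_g^*\Phi(gxg^{-1})=N_g\Phi(x),\qquad \Ad_g^*S_e\Ad_g=N_gS_e .
\end{equation}
So $\fn=\ker S_e$ is an ideal of $\fg$. It is also a $\cC$-module.

Suppose that $\fn\ne0$. The analytic map $\psi(u)=\Phi(\exp u)$, $u\in\fn$, is not identically zero, since otherwise $L(\exp u,e)=0$ for small $u\in\fn$, by \eqref{gradient}. Let $\psi_k$ be its first nonzero homogeneous term. Its degree $k$ is at least $2$, by the definition of $\fn$. For $v\in\fn$ the field $\partial_v$ is tangent to $\exp\fn$, so
\[
\big(D\Phi-\Lambda(\Phi)\big)(\exp u)\,v=d\psi_k(u)v+O(|u|^k).
\]
By \eqref{pde}, the left-hand side is $\cC$-linear in $v$. Hence so is $d\psi_k(u):\fn\to\fg$. The symmetric map $d^2\psi_k(u)$ is then $\cC$-linear in each variable, and it vanishes for all $u$ by Lemma~\ref{L4}. This contradicts $k\ge2$. Therefore $S_e$ is positive definite.

\subsubsection*{Step 6: construction of the algebra.}
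We may now take $\langle S_e\cdot,\cdot\rangle\in\cH$ as the scalar product of Step 2. With this choice $D\Phi(e)=-\Id$, and \eqref{conj} gives
\begin{equation}\label{conj2}
\Ad_g^*\Ad_g=N_g\in\cC,\qquad\Phi(gxg^{-1})=\Ad_g\Phi(x).
\end{equation}
So $\ad_u+\ad_u^*\in\cC$, that is, $\beta(u,v)=(\ad_u+\ad_u^*)v$ is $\cA$-linear in $v$.

We claim that $\beta$ is also $\cA$-linear in $u$. The trilinear form
\[
\langle\beta(u,v),w\rangle=\langle[u,v],w\rangle+\langle[u,w],v\rangle
\]
has cyclic sum zero. Let $u,v,w$ be eigenvectors of some $S\in\cS$. The form vanishes if $v$ and $w$ have different eigenvalues. By the cyclic identity, it also vanishes if $v$ and $w$ share an eigenvalue different from that of $u$. Hence $\beta(Su,v)=S\beta(u,v)$, which proves the claim.

The algebra $\cA$ is simple, since it has the same center as $\cC$. If it is noncommutative, Lemma~\ref{L4} gives $\beta=0$, and $\fg$ is of compact type. Otherwise $\cA$ is a field, so $\cS=\RR\Id$. Then \eqref{pde} becomes
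\begin{equation}\label{scalar}
\partial_u\Phi=\lambda u+\Lambda(\Phi)u,
\end{equation}
where $\lambda$ is an analytic function with $\lambda(e)=-1$.

Let $F$ be the space of germs at $e$ spanned by $\lambda$ and the components of $\Phi$. Taking the value and the differential at $e$ is an isomorphism from $F$ onto $\RR\oplus\fg^*$. By \eqref{scalar} and $[\partial_u,\partial_v]=-\partial_{[u,v]}$, the components of $(\partial_u\lambda)v-(\partial_v\lambda)u$ lie in $F$. As $d\ge2$, it follows that $\partial_u\lambda\in F$. So $F$ is stable under all the $\partial_u$, hence under small left translations. Also, $F$ is spanned by the components of $\Phi$ and of the $\partial_u\Phi$, so by \eqref{conj2} it is stable under small conjugations. It is therefore stable under small right translations.

Let $A$ be the algebra of endomorphisms of $F$ which commute with small left translations. The formula $(\iota(x)f)(z)=f(zx)$ defines a local homomorphism $\iota:G\to A_0^\times$. An element $\alpha\in A$ is determined by the linear form $f\mapsto(\alpha f)(e)$, so $\dim A\le d+1$. For $\alpha=s1+\iota_*u$ this form is $f\mapsto sf(e)+df(e)u$, which vanishes only if $s=0$ and $u=0$. Hence
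\[
A=\RR1\oplus\iota_*\fg\qquad\text{and}\qquad\fg\simeq A/\RR1 .
\]
This completes the induction, and with Lemma~\ref{L2} it proves (i).

Under the assumptions of (ii), only this last situation can occur. For $\alpha=s1+\iota_*u$ we have $(\alpha\Phi)(e)=-u$. For $\alpha=\iota(y)^{-1}\int\iota\,d\mu$ we have $(\alpha\Phi)(e)=\int\Phi(y^{-1}x)\mu(dx)$. By \eqref{gradient}, the critical points of $R_\mu$ near $e$ are thus the solutions of \eqref{avg}. There is only one, since $y\mapsto\RR\iota(y)$ is a local diffeomorphism into the projective space of $A$. Every point of $T(\mu)$ is such a critical point, and (ii) follows.\qed

\section{Examples}\label{S5}
Consider a vehicle at the origin whose heading is $\pm\eps$ with equal probabilities, and let it move forward by a distance $\ell$. For the usual loss (squared angle plus squared Euclidean distance), the optimal estimate moves forward by $\ell\cos\eps$, whereas dead reckoning moves it by $\ell$. By Theorem~\ref{T3}, in three dimensions no smooth nondegenerate loss removes all gaps of this order.

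In the plane they can be removed. Let $A=\mathbb C\oplus\mathbb C\eta$, with $\eta^2=0$ and $\eta z=\bar z\eta$. A pose with heading $\theta$ and position $p\in\mathbb C$ is represented by $e^{i\theta/2}+pe^{-i\theta/2}\eta$, and $G_A$ is the double cover of $SE(2)$. Theorem~\ref{T1} gives the optimal equivariant estimator
\[
\hat\theta=2\arg\EE\big[e^{i\theta/2}\big],\qquad
\hat p=\frac{\EE\big[p\,e^{-i\theta/2}\big]}{\EE\big[e^{-i\theta/2}\big]} .
\]
For the vehicle above, $p=\ell e^{\pm i\eps}$ and indeed $\hat p=\ell$. With $k$ elements $\eta_l$ whose products vanish, the same formulas apply to $SO(2)\ltimes(\RR^2)^k$.

If $B$ is a finite-dimensional associative algebra, with or without unit, its commutator Lie algebra is $(B\oplus\RR1)/\RR1$. This covers the linear and affine groups. It also covers the $2$-step nilpotent groups, with the product $uv=\frac12[u,v]$.

Finally, let $G=SL_n(\RR)$ with $n\ge2$, which for $n=3$ is the group of homographies. By the proof of Corollary~\ref{C1}, the algebra in Theorem~\ref{T2}(ii) is $M_n(\RR)$, so $\iota$ is the standard representation or its dual. Near $e$, the only optimal equivariant estimators are therefore $\EE[X]$ and $\EE[X^{-1}]^{-1}$, rescaled to have determinant one. In particular, no median is equivariant in this group.

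\section{Conclusion}\label{S6}
For continuous losses and concentrated laws, optimality and equivariance are compatible exactly for the Lie algebras \eqref{star}. In $SE(3)$ and $SE_2(3)$, a filter must give up one of the two properties or enlarge the state space, for which one and two additional real coordinates, respectively, are enough. Estimators which do not come from a continuous loss, such as the mode of a density, are outside the scope of the theorem. The corresponding classification for symmetric and homogeneous spaces, the settings which \cite{ABG} proposes to treat next, is left open.

\end{document}
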